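# Sample Reuse for Regularized Adversarial Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\phi$-divergence penalty turns adversarial training into a nested stochastic program. For smooth nonconvex losses, Wang, Gao and Xie find an $\epsilon$-stationary point of this program with $\tilde O(\epsilon^{-4})$ samples, for the KL divergence only. We show that $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-7/2})$ loss evaluations suffice for KL and for every strongly convex divergence. The sample bound extends to every superlinear divergence, including the one that generates average value-at-risk, when stationarity is measured by the Moreau envelope. The bounds are dimension-free and do not need the higher-order smoothness behind earlier rates below $\epsilon^{-4}$ for nested problems. The main tool is an estimator that reuses its samples along an adaptively chosen trajectory.

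## 1. Introduction

Adversarial training protects a model by minimizing its worst loss over a ball around each data point. For neural networks, this inner maximization is intractable. Wang, Gao and Xie [1] replace it by a penalized maximization over densities on the ball, which leads to

$$
\min_{\theta\in\Theta}\ \big\{F(\theta)=\mathbb E_{z\sim\widehat{\mathbb P}}[R(\theta;z)]\big\},\qquad
R(\theta;z)=\sup_{w\ge0,\ \mathbb E_{\nu_z}w=1}\mathbb E_{\nu_z}\big[wf_\theta-\eta\phi(w)\big].\tag{1}
$$

Here $\Theta\subseteq\mathbb R^d$ is closed and convex, $\widehat{\mathbb P}$ is the data distribution, $\nu_z$ is uniform on the ball around $z$, and $\eta>0$.

For nonconvex losses, Theorem 3 of [1] gives the rate $\tilde O(\epsilon^{-4})$ under entropic regularization, and general $\phi$ is left open. We improve both the rate and the scope of that theorem.

As in [1], a *sample* is one draw from $\widehat{\mathbb P}$ or from some $\nu_z$. Since we reuse samples, we also count *evaluations* of $(f_\theta(z'),\nabla f_\theta(z'))$ at drawn points $z'$. The loss is accessed in no other way.

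**Faster Rates for Strongly Convex Divergences.** Under the loss assumptions and stationarity criterion of [1], Theorem 1 uses $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-7/2})$ evaluations. Both counts are $\tilde O(\epsilon^{-4})$ in [1].

**All Superlinear Divergences.** Theorem 2 assumes only $\phi(t)/t\to\infty$, so $F$ may be nonsmooth. It reaches Moreau stationarity with $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-4})$ evaluations. Example 4 shows that the growth condition cannot be dropped.

**Dimension-Free Sample Reuse.** Proposition 3 answers $T$ adaptive vector queries to Euclidean accuracy $\alpha$ with $\tilde O(\sqrt T/\alpha^2)$ samples, provided each query comes with a polytope that controls its one-dimensional projections. Proposition 2 constructs these polytopes cheaply.

### Related Work

**Nested Stochastic Optimization.** Multilevel Monte Carlo (MLMC) gives $\tilde O(\epsilon^{-4})$ for nonconvex conditional stochastic optimization [2]. He and Kasiviswanathan [3] obtain $O(\epsilon^{-7/2})$ when the outer gradient has four bounded derivatives. Hu et al. [4] combine MLMC with SPIDER [5]. That route leads to exponent 3 when the mean-square Lipschitz constants of the level differences decay quickly. Entropy is smooth enough for such arguments, so we do not claim exponent 3 as new in that special case. The decay already fails for the quadratic regularizer (Example 2).

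**General Divergences and Nonsmooth Objectives.** Levy et al. [6] analyze MLMC for convex losses. Yang et al. [7] treat nonconvex losses and smooth conjugates by running an inner stochastic gradient method at each outer step. The standard rate for Moreau stationarity is $O(\epsilon^{-4})$, even with unbiased subgradients [8].

**Adaptive Data Analysis.** That differential privacy permits sample reuse is due to [9, 10], and [11] combines this with subsampling. Applied directly to gradients, it gives the dimension-dependent bound $\tilde O(\sqrt d\,\epsilon^{-3})$; see [12]. We also borrow the projection mechanism [13], auxiliary data for locating gradients [14], iterative shrinking of a confidence set [15], tree-based gradient differences [16, 17], and randomized debiasing [18]. The new step is to shrink the *generalization* error geometrically inside a learned polytope, and to apply this separately at each MLMC level.

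**Notations.** Norms are Euclidean and $\mathrm{Proj}$ is Euclidean projection. For a symmetric polytope $K$, let $|u|_K=\max_{v\in K}u^{\mathsf T}v$. The letter $C$ and the symbol $O(\cdot)$ denote constants depending only on $B,L_f,S_f,W$ below and, in Theorem 1, on $M$. The symbol $\tilde O(\cdot)$ also hides powers of $\log(2/\epsilon)$.

## 2. The Phi-Divergence Regularized Objective

Let $\phi:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, with $\phi(1)=0$ and $\phi=\infty$ on $(-\infty,0)$. Put $\Phi=(\eta\phi)^*$. Strong duality [1, Theorem 1] gives

$$
R(\theta;z)=\inf_{\mu\in\mathbb R}\big\{\mu+\mathbb E_{\nu_z}\Phi(f_\theta-\mu)\big\}.\tag{2}
$$

**Assumption 1 (Loss).** The loss is jointly measurable and $0\le f_\theta(z)\le B$. For every $z$, it is differentiable in $\theta$, with an $S_f$-Lipschitz gradient of norm at most $L_f$.

**Assumption 2 (Divergence).**

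(I) (Superlinearity) $\phi(t)/t\to\infty$ as $t\to\infty$.

(II) (Smooth Conjugate) In addition, $\psi=\Phi'$ exists and is $M$-Lipschitz on $[-B,B]$.

Every $\kappa$-strongly convex $\phi$ satisfies (II) with $M=1/(\eta\kappa)$. Define

$$
c_0=\max\{1,L_f,S_f\},\qquad W=\sup\{t\ge1:\eta\phi(t)\le B(t-1)\}.
$$

The next lemma is proved in Appendix B.

**Lemma 1 (Regularity).** Under Assumptions 1 and 2(I), $W<\infty$, $1\in\partial\Phi(0)$, and $\partial\Phi(x)\subseteq[0,W]$ for $|x|\le B$. The infimum in (2) is attained in $[0,B]$. Moreover, $0\le F\le B$, $F$ is $L_f$-Lipschitz, and $F+\frac{S_f}2\|\cdot\|^2$ is convex.

Under Assumption 2(II), the equation $\mathbb E_{\nu_z}\psi(f_\theta-\mu^*)=1$ has a solution in $[0,B]$, and

$$\nabla R(\theta;z)=\mathbb E_{\nu_z}[\psi(f_\theta-\mu^*)\nabla f_\theta].$$

In this case $\nabla F$ is $\bar S$-Lipschitz, with $\bar S=1+WS_f+2ML_f^2$.

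### 2.1 Discussions

We go through the regularizers considered in [1].

**Example 1 (Entropic Regularization).** Here $\psi(x)=e^{x/\eta}$, so Assumption 2(II) holds with $M=e^{B/\eta}/\eta$.

**Example 2 (Quadratic Regularization).** For $\phi(t)=(t-1)^2/2$ on $t\ge0$, the function $\psi(x)=(1+x/\eta)_+$ is Lipschitz but has a kink.

To see its effect, take $\eta=1$ and $f_\theta=\theta X$ near $\theta=2$, where $X$ is a fair Bernoulli variable. An inner sample with mean $p$ gives the gradient $\min\{1,p+\theta p(1-p)\}$, whose derivative is $p(1-p)\mathbf 1\{\theta p<1\}$. The usual MLMC difference subtracts the average of two half-sample gradients from the full-sample gradient. With limiting probability $1/2$, the two half-sample means lie on opposite sides of $1/2$. The derivative of the difference at $\theta=2$ then has magnitude tending to $1/8$, so it does not decay with the level.

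**Example 3 (Indicator Regularization).** If $\phi$ is the convex indicator of $[0,W]$, then $R$ is the average value-at-risk at level $1/W$. Assumption 2(I) holds.

**Example 4 (Absolute Value and Hinge Regularization).** These grow linearly, and Assumption 1 alone yields no finite sample bound. Take $\Theta=[-1,1]$ and $\widehat{\mathbb P}=\delta_0$. Let $f_\theta=4\eta\pm\eta\sin\theta$ on a set of $\nu_0$-measure $p$, and $f_\theta=0$ elsewhere.

Moving mass to that set costs at most $2\eta$ per unit and gains at least $3\eta$. Hence all mass moves, and $F(\theta)=\text{const}\pm\eta\sin\theta$. The two signs have opposite stationary endpoints, yet $n$ samples reveal only zeros with probability at least $1-np$, and $p$ is arbitrary.

## 3. Optimization Algorithm

Fix an integer $L\ge2$ and set

$$h=2^{-L},\qquad \delta=2^{-20L},\qquad \lambda=\log(2/\delta).$$

Under Assumption 2(II), we run a projected gradient method with steps of length $h$.

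**Algorithm 1 (Projected gradient method with reused samples).** Take $\theta_0\in\Theta$ and $\tau=1/\bar S$. For $s=0,\dots,4^L-1$:

1. Compute the estimate $v_s$ in (8), and set $\theta^+=\mathrm{Proj}_\Theta(\theta_s-\tau v_s)$.
2. If $\|\theta^+-\theta_s\|\le\tau\epsilon/2$, stop and output $\theta_s$.
3. Otherwise set $\theta_{s+1}=\theta_s+h(\theta^+-\theta_s)/\|\theta^+-\theta_s\|$.

If the loop ends without stopping, output the last iterate.

### 3.1 Gradient Estimators

Consider any adaptively chosen path with steps of length at most $h$. At time $s$, define the *anchors*

$$\vartheta_k=\theta_{\,2^{L-k}\lfloor s/2^{L-k}\rfloor},\qquad k=0,\dots,L.$$

Then $\vartheta_L=\theta_s$ and $\|\vartheta_k-\vartheta_{k-1}\|\le2^{-k}$.

We call weights $w_k(\mu,z')=\psi(y_k(z')-\mu)$, $\mu\in[0,B]$, *admissible with constant $c_1$* if:

- each $y_k$ is measurable with values in $[0,B]$;
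- $\psi:[-B,B]\to[0,W]$ is nondecreasing and $4^L$-Lipschitz, with $\psi(0)=1$;
- $|w_k-w_{k-1}|\le c_12^{-k}$ for $k\ge1$.

Algorithm 1 uses $y_k=f_{\vartheta_k}$. These weights are admissible with $c_1=ML_f$ once $4^L\ge M$.

A sequence $A=(A_0,\dots,A_L)$ of scalar or vector functions has *scale* $\varrho$ if $\|A_k-A_{k-1}\|\le\varrho2^{-k}$ pointwise, where $A_{-1}=0$. The constant sequence $\mathbf 1$ has scale 1. The gradient sequence $A^\nabla_k=\nabla f_{\vartheta_k}$ has scale $c_0$.

A *level-$\ell$ group* $\zeta$ consists of $z\sim\widehat{\mathbb P}$ and $4^\ell$ independent draws $z_i'\sim\nu_z$. With $w_{-1}=0$, define

$$
T_\ell[A](\mu)=\sum_{k=0}^{\ell}\frac1{4^{\ell-k}}\sum_{i=1}^{4^{\ell-k}}\big[w_k(\mu,z_i')A_k(z_i')-w_{k-1}(\mu,z_i')A_{k-1}(z_i')\big].\tag{3}
$$

Let $\hat\mu_\ell$ be the smallest minimizer of $|T_\ell[\mathbf 1](\mu)-1|$ over the grid $\{iB8^{-L}:0\le i\le8^L\}$. Set

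$$V_\ell[A]=T_\ell[A](\hat\mu_\ell),\qquad D_\ell[A]=V_\ell[A]-V_{\ell-1}[A].$$

Here $V_{-1}=0$, and $V_{\ell-1}$ uses the first quarter of the inner draws. Both maps are linear in $A$. The target of $V_\ell[A]$ is

$$g_\ell[A]=\mathbb E_z\mathbb E_{\nu_z}[w_\ell(\mu_{\ell,z},\cdot)A_\ell],\qquad\text{where }\ \mathbb E_{\nu_z}w_\ell(\mu_{\ell,z},\cdot)=1.$$

For the weights of Algorithm 1, Lemma 1 gives $g_L[A^\nabla]=\nabla F(\theta_s)$. All results of this section are proved in Appendix C.

**Proposition 1 (Bias and Size of the Level Differences).** There is $\Gamma=CL^{3/2}$, with $C$ depending only on $B,W,c_1$, such that for admissible weights, every $A$ of scale $\varrho$, and every $\ell\le L$:

(I) (Bias) $\|\mathbb EV_\ell[A]-g_\ell[A]\|\le\Gamma\varrho2^{-\ell}$.

(II) (First Moment) $\mathbb E\|D_\ell[A]\|\le\Gamma\varrho2^{-\ell}$.

(III) (Tail) $\mathbb E\big(\|D_\ell[A]\|-\Gamma\varrho2^{-\ell}\big)_+\le\Gamma\varrho h$.

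We will estimate the means of the normalized differences

$$
q_\ell(\zeta)=\frac{D_\ell[A^\nabla]}{\max\{b_\ell,\|D_\ell[A^\nabla]\|\}},\qquad b_\ell=\Gamma c_02^{-\ell}.\tag{4}
$$

The following property takes the place of a bound on the dimension.

**Definition 1 (Dominated Query).** A *query* is a pair $(q,K)$, where $q$ is a measurable map into the unit ball and $K$ is the symmetric convex hull of at most $1/\delta$ points of that ball. It is *$\alpha$-dominated* if, for a fresh draw $\zeta$,

$$\mathbb E_\zeta|u^{\mathsf T}q(\zeta)|\le|u|_K+\alpha\|u\|\qquad\text{for all }u.\tag{5}$$

To build $K$, put $a_k=2^k(A^\nabla_k-A^\nabla_{k-1})/c_0$, so that $\|a_k\|\le1$. Whenever $2^{L-k}$ divides $s$, draw $4^{L-k}$ fresh pairs $(z,z')$ with $z\sim\widehat{\mathbb P}$ and $z'\sim\nu_z$. Store the vectors $a_k(z')$ in place of those previously stored for this $k$. Let $K_s$ be the symmetric convex hull of all stored vectors.

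**Proposition 2 (Dominating Polytopes).** Define $\alpha_\ell$ by

$$b_\ell\alpha_\ell=40Wc_0(L+1)^2\sqrt\lambda\,h.\tag{6}$$

With probability at least $1-2\cdot4^L\delta$, the query $(q_\ell,K_s)$ is $\alpha_\ell$-dominated for all $s<4^L$, all $\ell\le L$, and all weights admissible with constant $c_1$. Constructing all the $K_s$ takes $O(8^L)$ samples and evaluations.

### 3.2 Answering Adaptive Queries with Reused Samples

The next routine answers up to $NQ$ queries about a fixed distribution, in $N$ epochs of $Q$ queries each. All subsets are drawn uniformly without replacement.

**Algorithm 2 (Iterated projection, with parameters $m,Q,N$).** Let $n=2m\lceil\sqrt Q\rceil$. For each stage $j=1,\dots,L$, draw an independent *pool* of $n\lceil\sqrt N\rceil$ copies of $\zeta$. At the start of each epoch, choose an *active set* of size $n$ from each pool.

Given a query $(q,K)$, set $\hat g^{(0)}=0$. For $j=1,\dots,L$:

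1. Choose a *batch* of size $m$ from the $j$-th active set, and let $\bar q_j$ be the mean of $q$ on it.
2. Set $Y_j=\bar q_j+\sigma_jZ_j$, where $Z_j\sim\mathcal N(0,I_d)$ is fresh and $\sigma_j=700\lambda^{3/2}2^j/m$.
3. Set $\hat g^{(j)}=\hat g^{(j-1)}+\mathrm{Proj}_{3\cdot2^{-j}K}(Y_j-\hat g^{(j-1)})$.

Output $\hat g=\hat g^{(L)}$.

Each stage doubles the noise, which halves the generalization error relative to $K$. It also halves the projection set, so the Euclidean error caused by the noise does not grow.

**Proposition 3 (Accuracy of Algorithm 2).** Suppose each query depends only on earlier answers and on randomness independent of the pools and coins of Algorithm 2. Fix $\alpha\ge0$. Outside an event of probability $34L\sqrt m(NQ)^2\delta$, every $\alpha$-dominated query receives an answer with

$$\|\hat g-\mathbb E_\zeta q(\zeta)\|\le h+(2L+1)\alpha+110L\lambda/\sqrt m.\tag{7}$$

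### 3.3 Complexity Analysis

We run independent copies of Algorithm 2 on level-$\ell$ groups, with the following parameters.

| Setting | Copies | Batch $m$ | Queries per epoch $Q$ | Epochs $N$ |
|---|---|---|---|---|
| Theorem 1 | $0\le\ell\le L$ | $4^{L-\ell}$ | $2^\ell$ | $2^L$ |
| Theorem 2 | $0\le\ell\le i\le L$ | $4^{i-\ell}$ | $2\cdot4^{2L-i}$ | $1$ |

#### 3.3.1 Divergences with Smooth Conjugate

In Algorithm 1, the function $q_\ell$ changes only when $2^{L-\ell}$ divides $s$. At these times we submit $(q_\ell,K_s)$ to copy $\ell$. With $\hat g_\ell$ its latest answer, set

$$v_s=\sum_{\ell=0}^Lb_\ell\hat g_\ell.\tag{8}$$

Evaluations are stored and are not repeated within an epoch.

**Theorem 1 (Complexity for Smooth Conjugates).** Let Assumptions 1 and 2(II) hold and let $\epsilon\in(0,1)$. For a sufficiently large constant $C_*$, take the least $L\ge2$ with $C_*L^{9/2}2^{-L}\le\epsilon$. Then the output $\hat\theta$ of Algorithm 1 satisfies

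$$\mathbb E\Big\|\frac1\tau\Big[\hat\theta-\mathrm{Proj}_\Theta\big(\hat\theta-\tau\nabla F(\hat\theta)\big)\Big]\Big\|^2\le\epsilon^2.$$

Moreover:

(I) (Samples) The algorithm draws $O(L8^L)=\tilde O(\epsilon^{-3})$ samples.

(II) (Evaluations) It makes $O(L2^{7L/2})=\tilde O(\epsilon^{-7/2})$ evaluations.

#### 3.3.2 General Superlinear Divergences

When $F$ may be nonsmooth, define

$$\mathrm{Prox}(\theta)=\arg\min_{x\in\Theta}\{F(x)+c_0\|x-\theta\|^2\}.$$

The gradient of the corresponding Moreau envelope is $2c_0(\theta-\mathrm{Prox}(\theta))$.

**Theorem 2 (Complexity for Superlinear Divergences).** Let Assumptions 1 and 2(I) hold and let $\epsilon\in(0,1)$. There is an algorithm that uses $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-4})$ evaluations, and returns $\hat\theta\in\Theta$ with

$$\mathbb E\big\|2c_0(\hat\theta-\mathrm{Prox}(\hat\theta))\big\|\le\epsilon.$$

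**Remark 1 (Other Reference Measures).** The proofs never use that $\nu_z$ is uniform. Both theorems hold for any probability kernel that can be sampled.

**Remark 2 (Comparison with Lower Bounds and Other Costs).** The $\Omega(\epsilon^{-3})$ bound of [19] counts oracle calls under mean-square smoothness. It does not apply to distinct samples, and we do not prove that our exponents are optimal. Our gains concern samples and evaluations: the method needs more memory and auxiliary arithmetic than that of [1], and we assume exact projections.

## 4. Conclusion

Regularized adversarial training with smooth nonconvex losses has dimension-free sample complexity $\tilde O(\epsilon^{-3})$ for every superlinear divergence. For strongly convex divergences, the number of evaluations also falls, to $\tilde O(\epsilon^{-7/2})$. Whether quadratic regularization admits $\tilde O(\epsilon^{-3})$ evaluations is not settled here.

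# Supplementary Material

## A. Preliminaries on Concentration and Differential Privacy

**Concentration.** A Euclidean martingale $S$ with $S_0=0$ and increments of norm at most $c$ satisfies $\mathbb P(\|S_m\|\ge x)\le2e^{-x^2/(2mc^2)}$ [20, Theorem 3.5].

**Lemma 2.** Draw $m$ vectors of norm at most $c$, either i.i.d. or without replacement from a population of size $n>m$. With probability at least $1-\delta$, their mean is within $c\sqrt{8\lambda/m}$ of its expectation.

*Proof.* The $k$-th Doob increment of the sum is the conditionally centered $k$-th draw, multiplied by $1$ in the first case and by $(n-m)/(n-k)\le1$ in the second. Its norm is at most $2c$. ∎

**Lemma 3.** Let $x,x_1,\dots,x_m$ be i.i.d. in the unit ball. With probability at least $1-\delta$, for all $u$,

$$\mathbb E_x\Big(|u^{\mathsf T}x|-\max_i|u^{\mathsf T}x_i|\Big)_+\le10\sqrt{\lambda/m}\,\|u\|.$$

*Proof.* Consider the functions $(u^{\mathsf T}x-c)_+$ with $\|u\|\le1$ and $c\in[0,1]$. Let $\Delta$ be the supremum of their population mean minus their empirical mean. With independent random signs $\varsigma_i$, symmetrization and contraction give

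$$\mathbb E\Delta\le\frac2m\,\mathbb E\Big[\Big\|\sum_i\varsigma_ix_i\Big\|+\Big|\sum_i\varsigma_i\Big|\Big]\le\frac4{\sqrt m}.$$

The functions take values in $[0,1]$, so McDiarmid's inequality gives $\Delta\le5\sqrt{\lambda/m}$ with probability at least $1-\delta$. Apply this to $u$ and $-u$ with $c=\max_i|u^{\mathsf T}x_i|$, for which both empirical means vanish. Add the two bounds and use homogeneity. ∎

**Differential Privacy.** A randomized map $\mathcal M$ is *$(\xi,\delta_1)$-private* if

$$\mathbb P(\mathcal M(S)\in H)\le e^\xi\,\mathbb P(\mathcal M(S')\in H)+\delta_1$$

for all events $H$ and all inputs $S,S'$ differing in one entry. We use four standard facts.

- **(P1)** If changing one entry moves a vector statistic by at most $\Delta$, and $\xi<1$, then adding $\mathcal N(0,\sigma^2I)$ with $\sigma\ge\sqrt{2\lambda}\Delta/\xi$ is $(\xi,\delta)$-private [21, Theorem A.1].
- **(P2)** Under adaptive composition, privacy parameters add [21, Theorem B.1].
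- **(P3)** An adaptive composition of at most $Q$ maps, each $(\xi,\delta_1)$-private, is $(\sqrt{2Q\lambda}\,\xi+Q\xi(e^\xi-1),\,Q\delta_1+\delta)$-private [21, Theorem 3.20].
- **(P4)** Applying a $(\xi,\delta_1)$-private map to a uniformly random fraction $p$ of the entries is $(\log(1+p(e^\xi-1)),\,p\delta_1)$-private [22].

**Lemma 4.** Let $\xi\le1$. Adaptively compose at most $Q$ maps, each $(\xi,\delta_1)$-private and each applied to a fresh random fraction $p\le Q^{-1/2}$ of the entries. The result is $(7\sqrt\lambda\,\xi,\,Q\delta_1+\delta)$-private.

*Proof.* Since $e^\xi-1\le2\xi$, (P4) and (P3) give a first parameter of at most $2\sqrt{2\lambda}\,\xi+4\xi^2\le7\sqrt\lambda\,\xi$. ∎

## B. Proof of the Technical Result in Section 2

**Proof of Lemma 1.** Superlinearity makes $W$ and $\Phi$ finite. The set $\partial\Phi(x)$ consists of the maximizers of $xt-\eta\phi(t)$. These are nonnegative, and $t=1$ is one of them when $x=0$. If $|x|\le B$ and $t>1$ is a maximizer, comparison with $1$ gives $\eta\phi(t)\le B(t-1)$, so $t\le W$.

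For $y\in[0,B]$, the convex function $\mu\mapsto\mu+\Phi(y-\mu)$ is minimized at $y$. Hence (2) is attained in $[0,B]$. The bounds, Lipschitz continuity and weak convexity of $F$ follow from (1), because $\phi\ge0$, every feasible $w$ has mean one, and $w=1$ is feasible.

Now assume (II). The continuous function $\mu\mapsto\mathbb E_{\nu_z}\psi(f_\theta-\mu)$ is at least 1 at $\mu=0$ and at most 1 at $\mu=B$. So $\mu^*$ exists, and it minimizes (2).

By monotonicity, $\psi(f_\theta-\mu)-\psi(f_\theta-\mu^*)$ has constant sign. For every function $A$ with $\|A\|\le\varrho$, it follows that

$$
\big\|\mathbb E_{\nu_z}[(\psi(f_\theta-\mu)-\psi(f_\theta-\mu^*))A]\big\|\le\varrho\,\big|\mathbb E_{\nu_z}\psi(f_\theta-\mu)-1\big|.\tag{9}
$$

This observation is also used in [7]. It holds equally for any admissible weight.

Let $G(\theta)$ be the claimed gradient, which by (9) does not depend on the choice of $\mu^*$. Moving $\theta$ to $\theta'$ with $\mu^*$ fixed changes the expression by at most $(WS_f+ML_f^2)\|\theta-\theta'\|$. By (9), updating the multiplier then changes it by at most $ML_f^2\|\theta-\theta'\|$. So $G$ is $\bar S$-Lipschitz.

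Keeping $\mu^*$ fixed in (2) also gives

$$R(\theta';z)\le R(\theta;z)+G(\theta)^{\mathsf T}(\theta'-\theta)+\tfrac{\bar S}2\|\theta'-\theta\|^2.$$

Exchanging $\theta$ and $\theta'$ and using the continuity of $G$ shows that $\nabla R=G$. Averaging over $z$ finishes the proof. ∎

## C. Proofs of Technical Results in Section 3

**Proof of Proposition 1.** Condition on $z$, and let $g_\ell[A]$ denote its conditional version in this proof. Put $c_2=W+2c_1$. Since $\|A_k\|\le2\varrho$,

$$\|w_kA_k-w_{k-1}A_{k-1}\|\le c_2\varrho2^{-k}.\tag{10}$$

Thus $\|V_\ell[A]\|\le2c_2\varrho$ always. Also $\|g_\ell[A]\|\le2\varrho$.

For fixed $\mu$, the mean of (3) telescopes to $\mathbb E_{\nu_z}[w_\ell(\mu,\cdot)A_\ell]$. Let $t=(L+1)c_2\sqrt{8\lambda}\,2^{-\ell}$. Apply Lemma 2 to every $k$ and every grid point, for both $A$ and $\mathbf 1$. Except with probability $2(L+1)(8^L+1)\delta\le h/2$, the values $T_\ell[A]$ and $T_\ell[\mathbf 1]$ are within $\varrho t$ and $t$ of their means on the whole grid.

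A grid point nearest to $\mu_{\ell,z}$ has mean weight within $4^LB8^{-L}=Bh$ of 1. On the above event, the choice of $\hat\mu_\ell$ therefore gives

$$|\mathbb E_{\nu_z}w_\ell(\hat\mu_\ell,\cdot)-1|\le2t+Bh.$$

By (9),

$$\|V_\ell[A]-g_\ell[A]\|\le\varrho t+2\varrho(2t+Bh)\le CL^{3/2}\varrho2^{-\ell}.$$

For $\ell\ge1$, admissibility gives $|\mathbb E_{\nu_z}w_\ell(\mu_{\ell-1,z},\cdot)-1|\le c_12^{-\ell}$. Then (9) and (10) yield

$$\|g_\ell[A]-g_{\ell-1}[A]\|\le(2c_1+c_2)\varrho2^{-\ell}.$$

Hence $\|D_\ell[A]\|\le CL^{3/2}\varrho2^{-\ell}$ except with probability $h$. For $\ell=0$ this bound holds surely. The exceptional events contribute at most $C\varrho h\le C\varrho2^{-\ell}$ to each expectation. Averaging over $z$ proves (I)–(III). ∎

**Proof of Proposition 2.** Index $k$ is refreshed $2^{L+k}$ times. So there are at most $2\cdot4^L$ refreshes, using $\sum_k2^{L+k}4^{L-k}\le2\cdot8^L$ pairs and at most two evaluations per pair.

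At a refresh, $a_k$ is determined before the new pairs are drawn, and it stays unchanged until the next refresh of $k$. By Lemma 3 and a union bound, with the stated probability,

$$\mathbb E\big(|u^{\mathsf T}a_k|-|u|_{K_s}\big)_+\le10\sqrt\lambda\,2^kh\|u\|\qquad\text{for all }s,k,u,\tag{11}$$

where the expectation is over a fresh pair $(z,z')$.

Fix $s$ and $u$. Let $\bar a_j$ be $u^{\mathsf T}a_j$ clipped to $[-|u|_{K_s},|u|_{K_s}]$, and define

$$A_k'=c_0\sum_{j\le k}2^{-j}\bar a_j,\qquad A''_k=u^{\mathsf T}A^\nabla_k-A_k'.$$

The sequence $A'$ has scale $c_0|u|_{K_s}$. Proposition 1(II) gives $\mathbb E|D_\ell[A']|\le b_\ell|u|_{K_s}$.

By (11), $\mathbb E|A_k''|\le10c_0(L+1)\sqrt\lambda\,h\|u\|$. Bounding every weight in (3) by $W$ gives

$$\mathbb E|D_\ell[A'']|\le4W(L+1)\max_k\mathbb E|A''_k|\le b_\ell\alpha_\ell\|u\|.$$

Finally, linearity and (4) give $b_\ell|u^{\mathsf T}q_\ell|\le|D_\ell[A']|+|D_\ell[A'']|$. This proves (5). The event (11) does not involve the weights, so the conclusion holds for all admissible weights at once. ∎

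**Proof of Proposition 3.** Every query is 1-dominated, so assume $\alpha\le1$. By appending zero queries, assume that exactly $NQ$ are asked.

Fix a query index and a stage $j$. Denote the random query by $(q,K)$, and put

$$g=\mathbb E_\zeta q(\zeta),\qquad\beta=2^{-j},\qquad r=\sqrt{8\lambda/m},\qquad d_j=\mathrm{dist}(\bar q_j-g,\beta K).$$

We first show that

$$\mathbb P\big((q,K)\text{ is }\alpha\text{-dominated and }d_j>\alpha+3r\big)\le33\sqrt m\,NQ\delta.\tag{12}$$

*Step 1: Privacy of the past.* Condition on the external randomness and on the pools and coins of all other stages. The query is then a function of the earlier values of $Y_j$, which we call the transcript.

Put $\xi_0=\beta/(224\lambda)$. Changing one entry moves a batch mean by at most $2/m$, so by (P1) each release is $(\xi_0,\delta)$-private in its batch. By Lemma 4, an epoch, or an initial part of one, is $(7\sqrt\lambda\xi_0,(Q+1)\delta)$-private in its active set. Applying Lemma 4 again, the completed epochs together are $(49\lambda\xi_0,N(Q+1)\delta+\delta)$-private in the pool.

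Let $\mathcal A$ and $I$ be the index sets of the current active set and batch. For the analysis only, draw a uniform $m$-subset $I'$ of $\mathcal A\setminus I$. Conditioning on $(\mathcal A,I,I')$ does not affect the completed epochs. It also leaves the earlier batches of this epoch independent and uniform in $\mathcal A$. By (P2), given these index sets, the transcript is $(\xi,\delta')$-private in the pool, with

$$\xi=\beta/4,\qquad\delta'=5NQ\delta.$$

*Step 2: A separating direction.* On the event in (12), let $u$ be the unit vector from $\mathrm{Proj}_{\beta K}(\bar q_j-g)$ toward $\bar q_j-g$. Then

$$u^{\mathsf T}(\bar q_j-g)-\beta|u|_K=d_j.$$

Off that event, let $u=0$. Put $\omega=|u|_K+\alpha\|u\|\le2$.

Condition on the index sets, fix $i\in I'$, and let $X=u^{\mathsf T}(q(\zeta_i)-g)$. Let $\mathbb E'$ refer to the experiment in which the transcript is generated with $\zeta_i$ replaced by an independent copy, while $X$ still uses $\zeta_i$. Since $i\notin I$, the triple $(q,K,u)$ is independent of $\zeta_i$ in that experiment. As $u=0$ unless the query is dominated, (5) gives

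$$\mathbb E'X_+=\mathbb E'X_-=\tfrac12\mathbb E'|X|\le\mathbb E'\omega.$$

Apply privacy, with the pool and the copy fixed, to $X_+\in[0,2]$ and to $X_-+\beta\omega\in[0,3]$. After averaging,

$$
\begin{aligned}
\mathbb E[X-\beta\omega]&\le e^\xi\,\mathbb E'X_+-e^{-\xi}\,\mathbb E'[X_-+\beta\omega]+5\delta'\\
&\le\big(e^\xi-(1+\beta)e^{-\xi}\big)\mathbb E'\omega+5\delta'\ \le\ 5\delta',
\end{aligned}
$$

because $e^{\beta/2}\le1+\beta$.

Let $\bar q'$ be the mean of $q$ over $I'$, and set $U=u^{\mathsf T}(\bar q'-g)-\beta\omega$. Averaging over $i\in I'$ and over the index sets gives $\mathbb EU\le5\delta'$.

Given the pool, the transcript and $\mathcal A$, each of $I$ and $I'$ is a uniform subset of $\mathcal A$. By Lemma 2, $\|\bar q_j-\bar q'\|\le2r$ except with probability $2\delta$. When this bound holds and $u\ne0$, we have $U\ge d_j-2r-\alpha>r$. Moreover, $U\ge-3$ always, and $U=0$ when $u=0$. Therefore

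$$5\delta'\ge r\big(\mathbb P(u\ne0)-2\delta\big)-6\delta.$$

Since $1/r\le\sqrt m$, this proves (12).

*Step 3: Projection.* The polytope $K$ has at most $2/\delta$ vertices and is independent of $Z_j$. The Gaussian tail bound gives $|Z_j|_K\le2\sqrt\lambda$ except with probability $\delta$. By a union bound over all stages and queries, outside an event of the stated probability, every dominated query satisfies both this bound and $d_j\le\alpha+3r$ for all $j$.

Fix such a query and let $e_j=\mathrm{dist}(\hat g^{(j)}-g,2^{-j}K)$. By (5),

$$e_0=\sup_{\|u\|\le1}\{u^{\mathsf T}g-|u|_K\}\le\alpha.$$

Write $x=\bar q_j-\hat g^{(j-1)}$ and $\Pi=\mathrm{Proj}_{3\beta K}$. Since $K$ is symmetric and convex, $\|\Pi x-x\|\le d_j+e_{j-1}$. Firm nonexpansiveness of the projection gives

$$
\|\Pi(x+\sigma_jZ_j)-\Pi x\|^2\le\sigma_jZ_j^{\mathsf T}\big(\Pi(x+\sigma_jZ_j)-\Pi x\big)\le6\beta\sigma_j|Z_j|_K\le\frac{8400\lambda^2}m.
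$$

As $\hat g^{(j)}-\bar q_j=\Pi(x+\sigma_jZ_j)-x$, we obtain

$$e_j\le\|\hat g^{(j)}-\bar q_j\|+d_j\le e_{j-1}+2d_j+\frac{92\lambda}{\sqrt m}\le e_{j-1}+2\alpha+\frac{110\lambda}{\sqrt m}.$$

Summing over $j$ and using $\|\hat g^{(L)}-g\|\le e_L+h$ proves (7). ∎

Both theorems rely on the following consequence of the three propositions.

**Lemma 5.** Let $i\le L$. Suppose that for each $\ell\le i$, the vector $\hat g_\ell$ satisfies (7) for $q_\ell$, with $\alpha=\alpha_\ell$ and $m=4^{i-\ell}$. Then

$$\Big\|\sum_{\ell\le i}b_\ell\hat g_\ell-g_i[A^\nabla]\Big\|\le CL^{9/2}2^{-i}.$$

*Proof.* By (4), (6) and (7), $b_\ell\|\hat g_\ell-\mathbb Eq_\ell\|\le CL^{7/2}2^{-i}$. By Proposition 1(III), $\|b_\ell\mathbb Eq_\ell-\mathbb ED_\ell[A^\nabla]\|\le\Gamma c_0h$. Sum over $\ell$, use $\sum_{\ell\le i}\mathbb ED_\ell=\mathbb EV_i$, and apply Proposition 1(I). ∎

**Proof of Theorem 1.** Take $C_*$ large enough that $4^L\ge M$, so the weights are admissible. For each copy of Algorithm 2, the other copies and the samples defining $K_s$ supply independent external randomness, so Proposition 3 applies. Here $NQ\le4^L$ and $m\le4^L$. Propositions 2 and 3 and Lemma 5 show that, except with probability $Ch^2$,

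$$\|v_s-\nabla F(\theta_s)\|\le CL^{9/2}h\qquad\text{at every iteration}.$$

Enlarge $C_*$ so that this error is at most $\epsilon/8$, the exceptional probability is at most $\epsilon^2/(2c_0^2)$, $h\le\tau\epsilon/2$, and $8Bh<\epsilon$.

*Stationarity.* Suppose iteration $s$ does not stop, and let $e$ be its unit direction. The next iterate lies between $\theta_s$ and $\theta^+$, so it is feasible. Optimality of the projection gives

$$v_s^{\mathsf T}e\le-\|\theta^+-\theta_s\|/\tau<-\epsilon/2.$$

On the good event, therefore,

$$F(\theta_{s+1})-F(\theta_s)\le h\Big(-\frac\epsilon2+\frac\epsilon8+\frac{\bar Sh}2\Big)\le-\frac{h\epsilon}8.$$

Since $4^Lh\epsilon/8>B$ and $0\le F\le B$, the algorithm must stop. At that point, nonexpansiveness of the projection bounds the true gradient mapping by $5\epsilon/8$. On the exceptional event, its norm is at most $L_f$. Its second moment is thus at most $(25/64+1/2)\epsilon^2<\epsilon^2$.

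*Samples.* Copy $\ell$ holds $2L4^{L-\ell}\lceil2^{\ell/2}\rceil\lceil2^{L/2}\rceil$ groups, each with $4^\ell+1$ samples. The sum over $\ell$ is $O(L8^L)$.

*Evaluations.* Computing $q_\ell$ on a group requires only the pairs $(\vartheta_k,z_i')$ with $k\le\ell$ and $i\le4^{\ell-k}$. An epoch lasts $2^L$ iterations, during which $\vartheta_k$ takes at most $2^k$ values. Each active group therefore needs at most

$$\sum_{k\le\ell}2^k4^{\ell-k}\le2\cdot4^\ell$$

evaluations per epoch. Copy $\ell$ has $2L4^{L-\ell}\lceil2^{\ell/2}\rceil$ active groups in each of its $2^L$ epochs. The sum over $\ell$ is $O(L2^{7L/2})$.

The polytopes add $O(8^L)$ to both counts. Finally, $L=O(\log(2/\epsilon))$ and $2^L=O(L^{9/2}/\epsilon)$. ∎

**Proof of Theorem 2.**

*Step 1: Smoothing.* Replace $\eta\phi(t)$ by $\eta\phi(t)+h^2(t-1)^2/2$, and mark the resulting objects with a tilde. By strong convexity and Lemma 1, $\tilde\psi$ is $4^L$-Lipschitz and maps $[-B,B]$ into $[0,W]$.

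For $|x|\le B$, the maximizers defining $\Phi(x)$ lie in $[0,W]$, so $0\le\Phi(x)-\tilde\Phi(x)\le W^2h^2/2$. Both dual infima are attained in $[0,B]$. Hence

$$0\le F-\tilde F\le W^2h^2/2.\tag{13}$$

*Step 2: Gradient estimates at several precisions.* We generate $\theta_0,\dots,\theta_{4^L}$ with

$$\theta_{s+1}\in\Theta_s:=\{x\in\Theta:\|x-\theta_s\|\le h\},$$

and maintain the anchors and polytopes as before.

To estimate $\nabla\tilde F(x)$ for $x\in\Theta_s$, use the weights $w_k=\tilde\psi(f_x-\mu)$ for every $k$. They are admissible with $c_1=0$, so the constant in $\Gamma$ depends only on $B$ and $W$. Since $\|x-\vartheta_i\|\le2^{-i}$ and the exact weights have mean one,

$$\|g_i[A^\nabla]-\nabla\tilde F(x)\|\le S_f2^{-i}.$$

A *call at precision $i$* submits $(q_\ell,K_s)$ to copy $(i,\ell)$ of the table in Section 3.3 for each $\ell\le i$, and returns $v^i=\sum_{\ell\le i}b_\ell\hat g_{i,\ell}$. Each copy has $NQ\le2\cdot16^L$ and $m\le4^L$. By Propositions 2 and 3 and Lemma 5, except with probability $Ch^2$, all calls within the budgets satisfy

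$$\|v^i-\nabla\tilde F(x)\|\le CL^{9/2}2^{-i}.\tag{14}$$

*Step 3: The algorithm.* At outer step $s$, set $x_0=\theta_s$. For $t=0,\dots,4^L-1$, draw an independent level $\hat L\in\{0,\dots,L\}$ with $\mathbb P(\hat L\ge i)=4^{-i}$. Call precisions $0,\dots,\hat L$ at $x_t$, and set

$$G_t=v^0+\sum_{i=1}^{\hat L}4^i(v^i-v^{i-1}),\qquad x_{t+1}=\mathrm{Proj}_{\Theta_s}(x_t-\gamma G_t),\qquad\gamma=h^2L^{-11/2}.$$

Choose $\theta_{s+1}$ uniformly from $x_0,\dots,x_{4^L-1}$. At the end, output a uniformly chosen $\theta_s$ with $s<4^L$. If a call would exceed its budget, stop and output $\theta_0$.

Among the $16^L$ draws of $\hat L$, the number with $\hat L\ge i$ is binomial with mean $4^{2L-i}\ge4^L$. The budget is twice this mean. By Chernoff's bound, some budget is exceeded with probability at most $(L+1)e^{-4^L/3}\le Ch^2$.

Copy $(i,\ell)$ holds $O(L4^L2^i)$ samples and makes $O(L4^i)$ evaluations per query. Including the polytopes, the totals are $O(L^28^L)$ samples and $O(L^316^L)$ evaluations.

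*Step 4: Descent.* For the analysis, replace any $v^i$ that violates (14), or is over budget, by $\nabla\tilde F(x_t)$, and continue. This modified process agrees with the real one except with probability $Ch^2$.

Its law is unchanged if, at each step, we first generate all of $v^0,\dots,v^L$, then draw $\hat L$, and undo the calls with $i>\hat L$. Conditionally on these vectors, (14) and Minkowski's inequality give

$$\mathbb E_{\hat L}G_t=v^L,\qquad\big(\mathbb E_{\hat L}\|G_t\|^2\big)^{1/2}\le\|v^0\|+\sum_{i=1}^L2^i\|v^i-v^{i-1}\|\le CL^{11/2}.$$

Let $x^*$ minimize $\tilde F$ over $\Theta_s$. Summing the inequalities

$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\gamma G_t^{\mathsf T}(x_t-x^*)+\gamma^2\|G_t\|^2$$

yields

$$4^{-L}\sum_t\mathbb E\,G_t^{\mathsf T}(x_t-x^*)\le\frac{h^4}{2\gamma}+C\gamma L^{11}\le CL^{11/2}h^2.$$

We have $\|x_t-x^*\|\le2h$. By (14) with $i=L$, replacing $G_t$ by $\nabla\tilde F(x_t)$ changes each expectation by at most $CL^{9/2}h^2$. Weak convexity gives

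$$\tilde F(x_t)-\tilde F(x^*)\le\nabla\tilde F(x_t)^{\mathsf T}(x_t-x^*)+2S_fh^2.$$

Together with (13), these bounds imply

$$\mathbb EF(\theta_{s+1})\le\mathbb E\min_{\Theta_s}F+CL^{11/2}h^2.\tag{15}$$

*Step 5: Stationarity.* Let $r_s=\|\theta_s-\mathrm{Prox}(\theta_s)\|$. The function $F+c_0\|\cdot-\theta_s\|^2$ is $c_0$-strongly convex, so its minimum over $\Theta$ is at most $F(\theta_s)-c_0r_s^2/2$. Its convexity along the segment from $\theta_s$ to $\mathrm{Prox}(\theta_s)$ gives

$$\min_{\Theta_s}F\le F(\theta_s)-\frac{c_0}2r_s\min\{r_s,h\}\le F(\theta_s)-\frac{c_0}2h(r_s-h).$$

Insert this in (15), sum over $s$, and use $0\le F\le B$. We obtain

$$4^{-L}\sum_{s<4^L}\mathbb Er_s\le CL^{11/2}h.$$

Since $F$ is $L_f$-Lipschitz, $\|\theta-\mathrm{Prox}(\theta)\|\le L_f/c_0\le1$ on $\Theta$. Returning to the real process therefore adds at most $Ch^2$ to the expectation. Take the least $L\ge2$ with $C_*L^{11/2}2^{-L}\le\epsilon$, for a sufficiently large $C_*$. This gives the stated accuracy with $2^L=\tilde O(1/\epsilon)$, and Step 3 gives the two complexity bounds. ∎
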